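# HEBBIAN PARAMETRICAL NEURAL NETWORK WITH EXPONENTIALLY MANY DESIGNED PATTERNS AND NO SPURIOUS STATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the parametrical neural network with $q$ frequencies and the unmodified Hebb rule. For every sufficiently large fixed $q$ and infinitely many sizes $N$, we construct a set of exponentially many distinct patterns that coincides with the set of fixed points of its own Hebb matrix. Sequential dynamics restores each pattern after an arbitrary distortion of a small constant fraction of the neurons. The patterns are specially designed, and the required $q$ is very large.

## 1. INTRODUCTION

Litinskii, Kryzhanovsky and Fonarev [1] described an optical network whose neurons are specified by a sign and one of $q$ frequencies. They made two statements about its memory. For $p\le 2$ patterns there are no spurious fixed points, and for random patterns the storage capacity is estimated as $Nq^2/(2\ln N)$. We ask how far these statements can be improved by the choice of patterns alone, keeping the neurons, the Hebb rule and the dynamics.

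Large memories are known when the interconnections may be designed. Hillar and Tran [2] obtained $\exp(c\sqrt N)$ noise-tolerant states. Chaudhuri and Fiete [3], in the closest earlier work, used expander codes to obtain $\exp(cN)$ states and correct a constant fraction of errors. The modular scaffold of ref. [4] has exponentially many fixed points in the number of modules and no spurious ones. Exponential capacity is also reached with many-body interactions [5].

The Hebb rule leaves no such freedom. The patterns determine the matrix, and the matrix must return exactly these patterns. Here we solve this self-consistency problem for large fixed $q$, with $\exp(cN)$ designed patterns, each entering the Hebb sum once.

Two obstacles have to be overcome. First, the Hebb matrix of a code records all its pairwise dependencies, including unintended ones. We cancel the unintended ones by a phase mask (Section 3). Second, a silent state with a threshold, familiar from Potts networks [6], could remove spurious states, but the model has no thresholds. We generate one from a small fraction of the patterns, which are themselves fixed points (Section 4).

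## 2. VECTOR FORMALISM

The states of a neuron are $\pm e_1,\dots,\pm e_q$, and $\operatorname{sgn}(\pm e_k)=\pm1$. For a set $\mathcal P$ of patterns, the Hebb interconnection between states $x,y$ of neurons $i\ne j$ is

$$J_{ij}(x,y)=\text{const}\cdot\sum_{X\in\mathcal P}(x\cdot X_i)(X_j\cdot y),\tag{1}$$

with an immaterial positive constant. In a network state $Y$ the fields and the Hamiltonian are

$$h_i(x)=\sum_{j\ne i}J_{ij}(x,Y_j),\qquad H(Y)=-\sum_{i<j}J_{ij}(Y_i,Y_j).\tag{2}$$

An updated neuron takes a state with the largest field, which is the winner-take-all rule of ref. [1]. It keeps its present state if that state is among the best. This convention gives the largest possible set of fixed points.

Neurons are updated one at a time, in any order that keeps returning to each of them. Every change lowers $H$, so the dynamics ends at a fixed point.

**Linear networks.** Let $V$ be a finite vector space over $\mathbb F_2$. We call its elements *points* and its linear functionals *seeds*. Neuron $i$ *holds* the points of an affine subspace $A_i\not\ni0$, and we put $\pi_i=1/|A_i|$.

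Identify the $2|A_i|$ affine functions $\varphi:A_i\to\mathbb F_2$ with the states on $|A_i|$ frequencies, so that $\varphi$ and $\varphi+1$ are opposite. These states are called *active*. Put $\chi_a(\varphi)=(-1)^{\varphi(a)}$, and put $\chi_a=0$ on all other states. The scalar product of two active states is $\pi_i\sum_{a\in A_i}\chi_a(x)\chi_a(y)$.

Each seed $v$ gives a pattern $X_i=v|_{A_i}$. Averaging (1) over all seeds, we obtain

$$J_{ij}(x,y)=\pi_i\pi_j\sum_{a\in A_i\cap A_j}\chi_a(x)\chi_a(y).\tag{3}$$

Given a pattern $X$ and a state $Y$, call neuron $i$ *wrong* if $Y_i\ne X_i$. Put $d_i(a)=1-\chi_a(X_i)\chi_a(Y_i)\in\{0,1,2\}$. For a wrong neuron the mean of $d_i$ over $A_i$ is 1 or 2. The gains from correcting single neurons add up to

$$G=\sum_i\,[h_i(X_i)-h_i(Y_i)]=\sum_{i\ne j}\pi_i\pi_j\sum_{a\in A_i\cap A_j}d_i(a)\,(1-d_j(a)).\tag{4}$$

Expanding (2) gives

$$H(Y)-H(X)=G+\sum_{i<j}\pi_i\pi_j\sum_{a\in A_i\cap A_j} d_i(a)d_j(a)\ge G.\tag{5}$$

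A point is *clean* in $Y$ if all its holders are active and give it the same value $\chi_a$.

## 3. MASKED CODE

**The code.** We use the following result of Dinur, Evra, Livne, Lubotzky and Mozes [7, Theorem 1.1 and its proof in Sections 4–6].

There is $\Delta>0$ such that, for every $\lambda>0$, there are an integer $\ell$ and square complexes with arbitrarily many vertices $n$, having these properties:

- The underlying graph is simple and regular of degree $D=2\ell$, with second eigenvalue at most $\lambda D$.
- The squares at a vertex form an $\ell\times\ell$ array whose rows and columns are the incident edges.
- For a suitable binary linear code of length $\ell$ and relative distance at least $\Delta$, the functions on squares whose rows and columns all belong to it form a code $\mathcal C$ of rate at least $1/2$.
- A function violating this condition at $b$ vertices differs from a word of $\mathcal C$ on $O(b)$ squares.

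Fix $\lambda=\Delta/12$, and label each edge with the $\ell$ bits of its squares. Let $\mathcal C_g$ be the projection of $\mathcal C$ on the edges at the vertex $g$. There is a constant $\kappa\in(0,1]$ for which the following hold.

**(C1)** A nonzero word of $\mathcal C_g$ is nonzero on at least $\Delta D$ edges.

**(C2)** Any $s$ vertices induce a subgraph of average degree at most $D(\lambda+s/n)$. Hence a nonzero codeword is nonzero at $\Delta n/2$ or more vertices.

**(C3)** An edge labelling that lies outside $\mathcal C_g$ at $b$ vertices $g$ differs from a codeword on at most $b/\kappa$ edges.

Property (C1) follows by counting nonzero rows and columns, and (C2) is the standard eigenvalue bound. For (C3), give each square the value stated by one of its edges. Its four edges agree unless it has a bad corner. So the resulting function fails at no more than $4\ell^2b$ vertices, and the last quoted property applies.

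We fix constants in the following order:

$$\varepsilon_0=10^{-15},\qquad \varepsilon_1=\frac{\kappa\Delta}{72},\qquad \varepsilon=\frac1{10}\min\Big(\varepsilon_0,\frac{\varepsilon_1}{\ell D}\Big).$$

Next choose $m>\ell D$ with $\varepsilon\Delta2^{m-7}\ge\ell D$, and put $\eta=2^{-m}\varepsilon_0$. Let $M=2^t$ be the least power of two that is at least $4^mn/\varepsilon_0$. Throughout, $n\to\infty$.

**The mask.** Let $\Omega\subset\mathbb F_2^{t+1}$ consist of the $M$ vectors with first coordinate 1. A *flat* is a three-dimensional affine subspace of $\Omega$. The next lemma combines the linearity test [8,9], random sparsification of tests [10], and a pruning argument of the kind used in [11].

**Lemma 1.** For every sufficiently large constant $R$ and all large $M$, there are a set $\Omega_0\subset\Omega$ missing at most $2\eta M$ points and a family of flats in $\Omega_0$ such that:

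(i) each point of $\Omega_0$ lies in between $0.9R$ and $1.1R$ flats;

(ii) if $|U|\le10^{-10}M$, at most $10^{-4}R|U|$ flats have two or more points in $U$;

(iii) for $\xi\ge\eta$, a function $\Omega\to\mathbb F_2$ that is non-affine on at most $\xi RM$ flats differs from an affine function on at most $64\xi M$ points.

*Proof.* Choose $RM/8$ independent uniform flats, with $R\ge10^5$. If $|U|=s$, the number of flats counted in (ii) is binomial with mean at most $3.5Rs^2/M$. It exceeds $10^{-4}Rs$ with probability at most
$$(10^5s/M)^{10^{-4}Rs}\le(s/M)^{5s}.$$
There are at most $(eM/s)^s$ such sets, so (ii) holds with probability $1-o(1)$.

Let $f$ have relative distance $\zeta\ge\eta$ from the affine functions. The mean of $(-1)^{f(a)+f(b)+f(c)+f(a+b+c)}$ is the sum of the fourth powers of the Fourier coefficients of $(-1)^f$, which is at most $1-2\zeta$. Degenerate triples contribute $+1$, so $f$ is non-affine on a random flat with probability at least $\zeta$. Except with probability $e^{-\zeta RM/64}$, it is non-affine on at least $\zeta RM/16$ chosen flats. For $R\ge64/\eta$, a union bound makes this true for all such $f$.

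For large $R$, Markov's inequality shows that with probability at least $1/2$, at most $\eta M$ points have degree outside $[0.95R,1.05R]$ and at most $\eta RM$ flats meet them. Delete these points and flats. Then repeatedly delete any point that has lost more than $0.05R$ flats, together with its remaining flats.

If $\lfloor\eta M\rfloor$ further points were deleted, at least $0.05R\lfloor\eta M\rfloor/8$ flats would have two deleted points, contradicting (ii). So the process stops earlier, and (i) holds. At most $3\eta RM$ flats have been deleted, which gives (iii). ∎

Fix such an $R\ge\max(10^5,10D)$. The *mask network* is the linear network with one *mask neuron* for each flat.

**The basic network.** Take $V=\mathbb F_2^{t+1}\oplus\mathcal C^*$, so that a seed is a pair $(u,c)$ with $c\in\mathcal C$. For a vertex $g$, let $I_g$ consist of the $\ell D$ indices of the bits on its edges and $m-\ell D$ private indices. Let $y_\nu\in\mathcal C^*$ read the bit $\nu$, with $y_\nu=0$ for a private index.

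Choose points $z_\nu\in\Omega$ satisfying two conditions:

- for any vertices $g,g'$, the $z_\nu$ with $\nu\in I_g\cup I_{g'}$ are linearly independent;
- every sum of an odd number of the $z_\nu$, $\nu\in I_g$, lies in $\Omega_0$.

They can be chosen one by one, since each step excludes at most $2n4^m+2^{m+2}\eta M<M$ points.

The *basic network* consists of the mask neurons and one *code neuron* for each vertex $g$. The latter holds all odd sums of the points $z_\nu+y_\nu$, $\nu\in I_g$, so its weight is $\pi_c=2^{1-m}$. For non-private $\nu$, we call $z_\nu+y_\nu$ an *edge point*.

By independence, adjacent code neurons share exactly the $2^{\ell-1}$ odd sums belonging to their edge. Non-adjacent ones share nothing, whatever dependencies $\mathcal C$ has. In particular, no point is held by more than two code neurons. Put
$$J=2^{\ell-1}\pi_c^2,\qquad \alpha=J\Delta D/2,$$
and note that $\alpha\le JD\le\pi_c$.

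**Lemma 2.** The basic network has the following properties. So does the mask network, with the conditions on code neurons and edge points omitted.

(a) If $Y$ differs from a pattern in $s_1\le10^{-13}RM$ mask neurons and $s_2\le\Delta n/12$ code neurons, then $G\ge\alpha(s_1+s_2)$.

(b) Suppose that at most $\varepsilon_0M$ points of $\Omega_0$ and at most $\varepsilon_1n$ edge points are unclean in $Y$. Suppose also that no neuron can raise its field by more than $\alpha/2$ by moving to an active state. Then $Y$ is a pattern.

(c) Patterns with different seeds differ in at least $\Delta n/2$ neurons.

*Proof.* (a) We split (4) into three parts.

*Two mask neurons.* Let $U$ be the set of points held by at least $R/50$ wrong mask neurons. Then $|U|\le400s_1/R$. By Lemma 1(ii), at most $0.04s_1$ flats have two points in $U$.

The sum of $1-d_j(a)$ over the other mask holders of $a$ is at least $0.85R$ for $a\notin U$, and at least $-1.1R$ for $a\in U$. For a wrong mask neuron, $\sum_ad_i(a)$ is 8 or 16. Apart from the factor $1/64$, it therefore contributes at least $6\cdot0.85R-2\cdot1.1R=2.9R$ if it has at most one point in $U$, and at least $-17.6R$ otherwise. The total is at least $Rs_1/32$.

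*A mask neuron and a code neuron.* The terms containing $d_id_j$ total at least $-16s_1$, and the other terms are nonnegative. Call a code neuron *faulty* if it is inactive or has a wrong value at a point of $\Omega$. Every code neuron holds such points, because it has a private index. So each faulty neuron contributes at least $0.1R\pi_c\ge JD$.

*Two code neurons.* Let $g$ be a wrong code neuron with $k_g$ wrong neighbours. Each of these contributes at least $-2J$ to its gain, and each other neighbour at least 0.

Suppose $g$ is not faulty, and consider its error bits at the points $z_\nu+y_\nu$. They vanish for private $\nu$. Every parity check of $\mathcal C_g$, made odd by a private index if necessary, gives a held point of $\Omega$. So the error bits form a nonzero word of $\mathcal C_g$. By (C1), at least $\Delta D-k_g$ neighbours then contribute $J$ or more.

Including the contribution of faulty neurons found above, every wrong code neuron gains at least $J(\Delta D-3k_g)$. By (C2), these gains total at least $\alpha s_2$. Since $R/32-16\ge\alpha$, part (a) follows.

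(b) Assign to each clean point of $\Omega_0$ its common value, and extend arbitrarily to $\Omega$. This function is non-affine on at most $1.1\varepsilon_0RM$ flats. By Lemma 1(iii), it is within $71\varepsilon_0M$ points of an affine function $u$. So $s_1\le80\varepsilon_0RM$ mask neurons disagree with $u$.

Code neurons exert a field of modulus at most 2 on a mask neuron. The first part of the proof of (a) thus gives the disagreeing neurons a total gain of at least $(R/32-4)s_1$. Hence $s_1=0$.

A faulty code neuron would now gain at least $0.1R\pi_c-2\pi_c>\alpha$ by moving to the state of the seed $(u,0)$. So each code neuron is described by $u$ and a word of $\mathcal C_g$. These words disagree on at most $\varepsilon_1n$ edges. By (C3), all but $2\varepsilon_1n+4\varepsilon_1n/\kappa\le\Delta n/12$ of them agree with one codeword. By (a), all of them do.

(c) If the seeds differ in $u$, use Lemma 1(i). Otherwise use (C2). ∎

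## 4. CONSTRUCTION OF NETWORK

We now add weakly coupled neurons that monitor the clean points. They must have equal fields in a pattern and must not interact through their active states.

**Pairs of points.** Let $\mathbf 1$ be the first coordinate, which equals 1 on all held points. We call the seeds $(0,0)$ and $(\mathbf 1,0)$ *constant*. A seed *separates* two points if it takes different values on them.

Pair each held point outside $\Omega$ with its own point of $\Omega_0$. Pair the remaining points of $\Omega_0$ at random, possibly leaving one out. With high probability, every nonconstant seed $(u,c)$ separates at least $K=\Delta2^{m-4}n$ pairs:

- If $u$ is nonconstant on $\Omega$, each of the first $\lfloor M/20\rfloor$ random pairs is separated with conditional probability at least $1/3$. By Chernoff's bound, every such $u$ separates at least $M/100\ge K$ pairs.
- If $u$ is constant and $c\ne0$, the seed differs from that constant on half the points of at least $\Delta n/2$ code neurons. This gives at least $K$ points outside $\Omega$.

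Now *select* each pair independently with probability $\varepsilon$. There are at most $2M\cdot2^{\ell Dn/2}$ seeds, and $\varepsilon K/8\ge\ell Dn$. So, with high probability,

$$\text{every nonconstant seed separates at least }4n\text{ selected pairs.}\tag{6}$$

Also with high probability, the selected pairs contain at most $2\varepsilon M$ points of $\Omega$ and at most $\varepsilon\ell Dn$ edge points.

The *weight* of a point is the sum of $\pi_j$ over its holders in the basic network. The weight of a pair is the sum for its two points. Pair weights $\tau$ take a bounded number of values. If $n_\tau$ of the $n_*$ pairs have weight $\tau$, we may assume that $\varepsilon n_\tau+o(n)$ of them are selected.

Take a large constant $L_0$, and put $L_\tau=\lfloor L_0n_\tau/n_*\rfloor$ and $L=\sum_\tau L_\tau$. From the selected pairs, and separately from the unselected pairs, form as many disjoint *groups* as possible, each with exactly $L_\tau$ pairs of every weight $\tau$. All groups have the same total weight $\mu\le4LR$. Only $O(M/L_0)+o(n)$ points are left over.

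**Guards.** A *side* consists of $L$ copies of the basic network, one extra mask network, and *guard* neurons. The $L+1$ networks occupy independent direct summands.

For each unselected group $p_0,\dots,p_{L-1}$ and each $s\in\{0,\dots,L-1\}$ there is one guard. It takes the pair $p_i$ from copy $i+s \pmod L$, for every $i$, with one exception. If neither point of $p_s$ is held by a code neuron, the guard takes $p_s$ from the extra mask network instead of copy $2s$. This preserves the weight and displaces at most two pairs per group in any copy. The guard *watches* these $2L$ independent points and holds their odd sums.

Put
$$\pi_0=2^{1-2L},\qquad F=\pi_0\mu,\qquad\gamma=\pi_0\pi_c .$$
Choose $L_0$ so large that $L\ge100$, that $\pi_0+F\le\alpha/20$, and that at most $\varepsilon n$ points of any copy are left over or displaced.

**Comparators.** Take two sides $A$ and $B$. They use the same $L$ summands for their basic copies and different summands for their extra mask networks. All points of $B$ are shifted by a new independent vector $\sigma$. Thus, in a pattern, the basic copies of $B$ equal those of $A$ up to one common sign, but the sides share no points.

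For each selected group and each $s$ there is one *comparator*. It watches $p_i$ in copy $i+s$ on both sides, for every $i$, and holds the odd sums of these $4L$ points. Its weight is $\pi_0/2$.

An odd sum held by a guard or comparator has, in some summand, a component equal to one watched point. Its other components are zero, a watched point, or a sum of two watched points, on which $\mathbf 1$ vanishes. No point is watched twice. It follows that guards and comparators share no points with one another, and share only their watched points with the other neurons.

From now on, cleanness refers to the mask and code neurons only. By (3):

**(G)** The field of an active guard or comparator is at most $F$. In a pattern it equals $F$, and every other active state has field at most $F-\gamma$. All active states have field at most $F-\gamma$ for a guard watching an unclean point. The same holds for a comparator if both sides are in patterns whose values on its watched points are neither all equal nor all opposite.

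This linear network has $4M$ times as many patterns as one side. The factor comes from $\sigma$ and the extra mask network of the other side. We put $w_0=1/(4M)$.

**Blank states.** Choose an odd constant $W$ so large that $w=Ww_0$ satisfies

$$W/16>R+2,\qquad 3F/w\le\varepsilon n,\qquad wn\ge1.\tag{7}$$

Give each side three new frequencies $f$ and $3W$ new frequencies $(f,k)$, $1\le k\le W$. States on these frequencies are called *blank*. The total number of frequencies needed is bounded by an absolute constant $q_0$. Fix $q\ge q_0$.

Add $N_r$ *reference* neurons, where $N_r$ is chosen so that
$$\theta:=w_0N_r/q=F-\gamma/2+o(1).$$
In each side, designate any $\lfloor\theta/(2w_0)\rfloor$ mask neurons as *markers*, and call its other neurons *plain*. Put $s_k=(-1)^{k+1}$, so that $\sum_ks_k=1$.

Given a reference state $r$, the *blank configuration* $(f,k)$ of a side has all markers in the state $\operatorname{sgn}(r)\,e_{(f,k)}$ and all plain neurons in the state $s_k\operatorname{sgn}(r)\,e_f$.

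**The patterns.** In each member of $\mathcal P$, all reference neurons have a common state $r$, which may be any of the $2q$ states. For the remaining neurons we take all of the following possibilities.

I. Any pattern of the linear network.

II. One side in any of its patterns, the other in a blank configuration, and all comparators in the state of the plain neurons of the blank side.

III. Both sides in blank configurations, and all comparators in the state of the plain neurons of one chosen side.

These patterns are distinct, and $\mathcal P=-\mathcal P$.

**The Hebb fields.** Normalize (1) by the number of patterns of kind I. They give the interconnections (3), and the interconnection $(x\cdot y)/q$ between reference neurons.

Kind II multiplies the active interconnections within a side by $1+3w$. The fields of guards in (G) acquire the same factor. Kind II does not couple active states to blank or reference states, because the patterns of a side are closed under negation. Kind III has a bounded number of patterns, so its contribution to any field is exponentially small.

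Suppose all reference neurons have positive sign. For the frequencies of a given side, let $Z_f$ be the sum of $Y_j\cdot e_f$ over its plain neurons and the comparators. Let $Z_{fk}$ be the sum of $Y_j\cdot e_{(f,k)}$ over its markers. Up to exponentially small terms,

$$h_i(e_f)=\theta+wZ_f+w_0\sum_ks_kZ_{fk}\qquad\text{(plain neurons and comparators)},\tag{8}$$

$$h_i(e_{(f,k)})=\theta+w_0s_kZ_f+w_0Z_{fk}\qquad\text{(markers)},\tag{9}$$

where neuron $i$ is omitted from the sums. The last term in each formula has modulus at most $\theta/2$.

Active states always have fields at most $R$. A frequency that a neuron uses in no pattern has zero field.

## 5. STORAGE CAPACITY OF NETWORK

**Theorem.** There is $q_0$ such that for each fixed $q\ge q_0$ there are $c_1,c_2>0$ with the following property. For infinitely many $N$ there is a set $\mathcal P$ of

$$p\ge\exp(c_1N)\tag{10}$$

distinct patterns on $N$ neurons such that, for the Hebb network (1):

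1. the fixed points are exactly the members of $\mathcal P$;
2. from any state differing from $X\in\mathcal P$ in at most $c_2N$ neurons, the dynamics converges to $X$, for every update order that keeps returning to each neuron.

*Proof.* Our construction has $N=O(n)$ and $p\ge|\mathcal C|\ge2^{\ell^2n/8}$, which gives (10). By Lemma 2(c) and the linear sizes of the reference, marker and comparator sets, distinct members of $\mathcal P$ differ in a positive constant fraction of the neurons.

**Every fixed point is a pattern.** Let $Y$ be a fixed point.

*Step 1: common states.* Suppose two reference neurons have states $x\ne y$. They receive the same field from all other neurons. Adding their stability inequalities gives
$$2J_{ij}(x,y)\ge J_{ij}(x,x)+J_{ij}(y,y)>0,$$
whereas $J_{ij}(x,y)\le0$. So all reference neurons agree. By symmetry we may take their sign positive.

The same argument applies to blank states, since the exponentially small terms are negligible compared with $w_0$. It gives three conclusions:

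- all plain neurons and comparators using the blank frequencies of a given side have the same state;
- all blank markers of a side have the same state;
- all blank comparators have the same state.

Thus, for each side, one of its three frequencies $f$ has $Z_f=0$ and $Z_{fk}=0$ for all $k$. By (8) and (9), every non-reference neuron can obtain the field $\theta-o(1)$. Consequently it is active or blank. By (G), every active guard watches only clean points.

*Step 2: a side with an active guard.* Stability of this guard bounds the modulus of (8) by $(1+3w)F$. Hence $w|Z_f|\le3F$. By (7), at most $\varepsilon n$ plain neurons and comparators use the blank frequencies of this side. By (9), blank states of its markers have fields at most $5F$.

A blank guard or comparator using these frequencies omits its own contribution $w$ from (8). Since $F<1/3$, its field is at most

$$(1+3w)F-w+o(w)<F.\tag{11}$$

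In any basic copy, an unclean point is selected, left over, displaced, or watched by a blank guard. A guard watches at most two points of that copy. So at most $2\varepsilon M+3\varepsilon n\le\varepsilon_0M$ points of $\Omega_0$ and at most $\varepsilon\ell Dn+3\varepsilon n\le\varepsilon_1n$ edge points are unclean. In the extra mask network at most $2^mn$ further points are unwatched, and the bound $\varepsilon_0M$ still holds.

Guards and comparators exert a field of modulus at most $\pi_0+o(1)$ on a mask or code neuron. Since $Y$ is fixed, the gain of such a neuron, computed in its own copy by (3), is at most
$$2\pi_0+5F+o(1)\le\alpha/2.$$
By Lemma 2(b), all $L+1$ networks are in patterns. By (G) and (11), every guard has the corresponding state. The side is therefore in one of its patterns.

*Step 3: a side with no active guard.* The side has at least $M/4$ guards, all in the same blank state. By (7) and (8), the field of this state exceeds $R$. So all its plain neurons have this state, and all comparators are blank.

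The side has at least $0.1LRM$ mask neurons, so $w_0|Z_f|>2R$ for the occupied frequency $f$. By (9), all markers are blank too.

Apart from the term $w_0Z_{fk}$, the largest marker field is $\theta+w_0|Z_f|$. It is attained at the states $+e_{(f,k)}$ with $s_kZ_f>0$, and every other blank state falls short by at least $2\theta$. The omitted term has modulus at most $\theta/2$, so the markers occupy one of these best states. The side is therefore in a blank configuration.

*Step 4: both sides together.* If both sides are blank, Steps 1 and 3 show that $Y$ is of kind III. If exactly one side is blank, its plain state has field above $R$ at each comparator. By Step 1 and (11), all comparators take that state, and $Y$ is of kind II.

Finally, let both sides be in patterns, and consider the differences of their seeds in the $L$ basic copies. If one difference is nonconstant, then by (6) and (G) at least $3n$ comparators have no active field above $F-\gamma$. If the differences are constant but not all equal, this is true of every comparator. Such comparators must be blank, whereas Step 2 allows at most $2\varepsilon n$ blank comparators.

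So the basic copies of the two sides agree up to one common sign. By (G) and (11), every comparator has the corresponding state, and $Y$ is of kind I.

**Every pattern attracts.** Fix $X\in\mathcal P$. Call a neuron *free* if it is active in $X$. The remaining neurons, reference or blank in $X$, are called *locked*.

At $X$, the correct state of a locked neuron beats every other state by the following margins:

- a reference neuron has margin of order $n$;
- a plain neuron, or a comparator in kind II, has field above $R+1$, while its other states have fields at most $R$;
- a comparator in kind III has field above $R+1$ and beats the state of the other side by at least $wn-3\theta-o(1)>1/2$, because the sides have equal sizes;
- a marker has field above $2R$ and margin at least $\theta/2-o(1)$.

Changing one neuron changes a blank field by $O(1/n)$ and a reference field by $O(1)$, and active fields never exceed $R$. So there is a constant $\delta>0$ such that, while at most $\delta n$ neurons are wrong, every updated locked neuron takes its correct state. We take $\delta$ small enough that $\delta n$ is also below $\gamma/(6w)$, below the two bounds in Lemma 2(a), and below the minimum distance of $\mathcal P$.

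Let $H_1$ be the part of $H$ coming from pairs that contain a free neuron. Consider a state $Y$ with all locked neurons correct and $s\le\delta n$ free neurons wrong. Let $s'$ of these be mask or code neurons and $s''$ be guards or comparators. We bound the contributions to $H_1(Y)-H_1(X)$.

- The interconnections inside the basic and mask networks contribute at least $\alpha s'$, by (5) and Lemma 2(a).
- For each free guard or comparator, its interconnections with active and locked neurons contribute a nonnegative amount. This amount is at least $\gamma/3$ if it is wrong and all holders of its watched points are correct. At most $2^ms'$ of them have a wrong holder.
- A wrong mask or code neuron obtains at most $F$ from the locked neurons.
- Pairs of free neurons in blank states obtain at most $ws^2$ in total.

Since $2^m\gamma=2\pi_0$, we get

$$H_1(Y)-H_1(X)\ge(\alpha-F-2\pi_0)s'+\frac\gamma3s''-ws^2\ge\frac\gamma6s.\tag{12}$$

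Changing any one neuron changes $H_1$ by at most a constant $C$. Start the dynamics with $k$ errors. As long as there are at most $\delta n$ errors, locked neurons are only corrected, and updates of free neurons do not raise $H_1$.

At any such time, correcting the remaining locked errors would give a state with $H_1-H_1(X)\le2Ck$. By (12), the current number of errors is at most $(1+12C/\gamma)k$. Choose $c_2$ so that this is below $\delta n/2$ whenever $k\le c_2N$. An update changes the number of errors by at most one, so the bound $\delta n$ is never reached.

The dynamics ends at a fixed point, which belongs to $\mathcal P$ by the first half of the proof. It lies within $\delta n$ of $X$, so it equals $X$. This proves statement 2. Taking $k=0$ shows that $X$ is a fixed point, which completes statement 1. ∎

## 6. DISCUSSION

The network has $(2q)^N$ states. At fixed $q$, the bound (10) is therefore optimal up to the constant in the exponent.

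The choice of patterns is essential. Three random Hopfield patterns placed on one frequency already produce a stable mixture [12], so the statement for $p\le2$ cannot be extended to arbitrary sets. As in refs. [2,3], our patterns form a structured code, and the theorem does not raise the capacity for random patterns.

Let us compare the construction with the expander memory of ref. [3]. Both rest on the error-correcting mechanism of expander codes [13]. There the weights are assigned so as to implement a decoder. Here the decoder and the threshold both arise from the correlations of the stored patterns. The signs of the parametrical neurons cancel the unwanted correlations, and the spare frequencies carry the blank states.

For large fixed $q$ and designed patterns, our conclusions are as follows: 1) the Hebb rule is compatible with exponential capacity and a linear radius of attraction; 2) the absence of spurious states extends from two patterns to exponentially many; 3) a fraction $O(1/N)$ of the patterns is enough to create the required threshold.

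We note finally that $q_0$ is enormous and $c_1,c_2$ are very small. A strongly distorted input always ends at a stored pattern, but this may be a partly or wholly blank pattern and need not be the nearest one. We do not know whether the theorem holds for small $q$, in particular for the Hopfield case $q=1$.
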